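\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand\qed{\hfill \rule{1.2mm}{2.8mm}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\e}{{\bf e}}
\newcommand{\bv}{{\bf v}}
\newcommand{\mF}{{\mathbb F}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\wt}{\mathop{\rm wt}\nolimits}

\begin{document}

\title{Fidelity Lower Bounds for Degenerate Stabilizer Codes via the Ratio of Quantum Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask what the quantum enumerators $B^\perp$ and $B$ of a qubit stabilizer code say about its fidelity when the code is highly degenerate. Union bounds based on the difference $B-B^\perp$ can be trivial for such codes. First, we prove that under optimal decoding the fidelity of every stabilizer code in the depolarizing channel is at least the ratio $B^\perp(\alpha)/B(\alpha)$, where $\alpha$ is the Bhattacharyya parameter of the channel. Next, we give a truncated form of this bound which also contains, up to a polynomial factor, the Poltyrev type bound of Ashikhmin. Finally, we compare the ratio with the fidelity in the erasure channel.

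It follows that a sequence of stabilizer codes has a positive threshold in the depolarizing channel if and only if it has one in the erasure channel, and if and only if it has one under postselection on the zero syndrome. Nothing is assumed about check weights, distance or rate. The resulting bound on the depolarizing threshold in terms of the postselected one is tight. We also obtain the lower bound $4.49\%$ on the bit flip threshold of the toric code, and show that the ratio gives no such guarantee for minimum weight decoding.
\end{abstract}

\section{Introduction}
The error probability of a classical linear code can be bounded through its weight enumerator. In \cite{ash} A.~Ashikhmin carried the bound of G.~Poltyrev \cite{poltyrev} over to stabilizer codes. The role of the weight enumerator is played there by the difference $B_w-B_w^\perp$ of the quantum enumerators \cite{shor}, which counts the logical operators of weight $w$. For random stabilizer codes this leads to the error exponents of \cite{hamada},\cite{barg}. The same difference was used in \cite{forlivesi} to analyze short CSS codes.

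In a degenerate code one light logical operator can be multiplied by exponentially many light stabilizers, and $B_w-B_w^\perp$ counts all the products. As a result the bound of \cite{ash} is trivial for large toric codes at every fixed noise level (Example \ref{ex:toric}). The usual remedy is to count only irreducible logical operators \cite{dklp},\cite{dkp},\cite{kpdp}. This uses the structure of the code, not only its enumerators, and the resulting threshold theorems need checks of bounded weight. We consider three questions which this leaves open.

First, do the quantum enumerators alone certify the fidelity of a degenerate code? We show that they do if their difference is replaced by their ratio. For every stabilizer code and every depolarizing probability $0<p<3/4$, optimal decoding achieves
\begin{equation}\label{eq:intro}
F\ge {\sum_w B_w^\perp\alpha^w\over \sum_w B_w\alpha^w},\qquad
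\alpha=2\sqrt{p(1-p)\over 3}+{2p\over 3}.
\end{equation}
In particular, the Bhattacharyya union bound may be divided by the enumerator of the stabilizer, which can be exponentially large. The right hand side of (\ref{eq:intro}) is the fidelity that the code has in a noisier channel when all nonzero syndromes are discarded. It is also a ratio of partition functions of a spin model without disorder. Such postselected, or clean, models are known to give upper bounds on decoding thresholds, see \cite{english},\cite{li}. Inequality (\ref{eq:intro}) goes in the other direction.

Second, does a code that corrects random erasures also correct random errors? For classical linear codes results of this kind were proved in \cite{hss}, and the sharp condition for binary codes that achieve the erasure capacity was recently found in \cite{sharp}. These theorems concern recovery of the whole error vector, which is impossible for a code with many light stabilizers. We prove that any sequence of stabilizer codes with erasure threshold $\epsilon_c$ has depolarizing threshold at least $3\epsilon_c^2/64$. To our knowledge even positivity was not known in this generality. The order $\epsilon_c^2$ is optimal. We do not determine the optimal constant.

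Third, can the decoder of \cite{ash} be kept? That decoder picks a coset containing an error of minimum weight, and it is suggested in \cite{ash} that this choice is probably optimal unless $p$ is large. For each $0<p\le 0.04$ we construct CSS codes on which it fails with probability at least $1/2-o(1)$, while optimal decoding succeeds with probability $1-o(1)$.

Throughout the paper syndromes are measured without errors, and decoding complexity is not restricted.

The paper is arranged in the following way. Section \ref{sec:prelim} fixes notation. In Section \ref{sec:ratio} we prove (\ref{eq:intro}) and its truncated form. Section \ref{sec:erasure} relates the ratio of enumerators to the erasure channel. In Section \ref{sec:css} we apply the bounds to CSS codes, to the toric code, and to linear stabilizer codes with a transitive symmetry group. In Section \ref{sec:thr} we pass to thresholds, prove tightness, and treat minimum weight decoding.

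\section{Preliminaries}\label{sec:prelim}

\subsection{Standard Array and Fidelity}
An $[[n,k]]$ stabilizer code $Q$ corresponds to an additive code $C\subseteq\mF_4^n$ of size $2^{n+k}$ that contains its dual $C^\perp$ with respect to the trace inner product \cite{crss}. Most of our arguments do not use duality, and for CSS codes we need their binary version. So we let $q\in\{2,4\}$ and consider any pair of additive codes
$$
S\subseteq C\subseteq \mF_q^n .
$$
A stabilizer code is the case $q=4$, $S=C^\perp$.

The cosets of $C$ are the {\em rows} of the standard array and are denoted by $R$. The cosets of $S$ are denoted by $E$. A decoder learns the row of the error $\e$ and selects one {\em leading coset} $E$ in this row. It succeeds if $\e\in E$. If $\e$ has distribution $\pi$, the largest possible probability of success is
$$
s(\pi)=\sum_R\max_{E\subseteq R}\pi(E).
$$

In the $q$-ary symmetric channel with error probability $p$ the error has distribution
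$$
P(\e)=\left({p\over q-1}\right)^{\wt(\e)}(1-p)^{n-\wt(\e)}.
$$
For $q=4$ this is the depolarizing channel. We always assume $0<p<1-1/q$ and put
$$
F_e(p)=s(P).
$$
For a stabilizer code $F_e(p)$ is the optimal entanglement fidelity, and the coherent information of the maximally mixed code state equals
\begin{equation}\label{eq:Ic}
I_c(p)=k-H(\e+S\mid \e+C),
\end{equation}
see \cite[Prop.~III.1]{lyu}. With optimal leading cosets the minimum fidelity $F(Q)$ studied in \cite{ash},\cite{hamada} satisfies $F(Q)\ge F_e(p)$. So all our lower bounds on $F_e$ hold for $F(Q)$ as well.

We use two parameters of the channel,
\begin{align*}
r&={p\over (q-1)(1-p)},\\
\alpha=\alpha(p)&=2\sqrt{p(1-p)\over q-1}+{(q-2)p\over q-1}.
\end{align*}
With $a=\sqrt{1-p}$ and $b=\sqrt{p/(q-1)}$ we have
\begin{equation}\label{eq:squares}
1-\alpha=(a-b)^2,\quad 1+(q-1)\alpha=(a+(q-1)b)^2 .
\end{equation}
Both $r$ and $\alpha$ increase from $0$ to $1$ with $p$. The number $\alpha$ is the {\em Bhattacharyya parameter}: for all $\bc\in\mF_q^n$
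\begin{equation}\label{eq:bhat}
\sum_{\e}\sqrt{P(\e)P(\e+\bc)}=\alpha^{\wt(\bc)}.
\end{equation}

\subsection{Quantum Enumerators}
Let $B_w$ and $B_w^\perp$ be the numbers of vectors of weight $w$ in $C$ and in $S$. For a stabilizer code these are its quantum enumerators, in the notation of \cite{ash}. Put
$$
B(x)=\sum_w B_wx^w,\quad B^\perp(x)=\sum_w B_w^\perp x^w,
$$
$$
\Phi(x)={B^\perp(x)\over B(x)}.
$$
Since $P(\e)$ is proportional to $r^{\wt(\e)}$, we have
$$
\Phi(r)=\Pr(\e\in S\mid \e\in C).
$$
Thus $\Phi$ is the fidelity after postselection on the zero syndrome. For a stabilizer code the MacWilliams identity \cite{shor} reads
$$
B(x)=2^{k-n}(1+3x)^nB^\perp\left({1-x\over 1+3x}\right),
$$
and therefore
\begin{equation}\label{eq:third}
\Phi(1/3)=2^{-k}.
\end{equation}

\section{Bound on Fidelity via the Ratio of Enumerators}\label{sec:ratio}

Let $\bc_w$ be any vector of weight $w$. The bound of \cite[Theorem~1]{ash} can be written as $1-F\le\min_m U_m$, where
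\begin{align}
U_m={}&\Pr(\wt(\e)>m)\nonumber\\
&+\sum_w(B_w-B_w^\perp)\Pr\big(\wt(\e+\bc_w)\le\wt(\e)\le m\big).\label{eq:U}
\end{align}

\begin{example}\label{ex:toric}
Each $U_m$ is at least the probability that $\wt(\e+\bc)\le\wt(\e)$ for some $\bc\in C\setminus S$. The $L\times L$ toric code has $\Omega(L^2)$ stabilizers of weight $4$ with disjoint supports. Fix $p$ and let $L\to\infty$. With probability tending to one, $\e$ agrees with at least $L$ of these stabilizers on their supports. Adding them and a logical operator of weight $L$ to $\e$ lowers its weight. Hence $\min_mU_m\ge 1-o(1)$.
\end{example}

Our approach is to add more noise. The extra noise is correlated and depends on the code. It is chosen so that the probability of each coset of $S$ becomes a perfect square, after which the Bhattacharyya sum
\begin{align*}
Z(\pi)&=\sum_R\Big(\sum_{E\subseteq R}\sqrt{\pi(E)}\Big)^2\\
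&=\sum_R\sum_{E,E'\subseteq R}\sqrt{\pi(E)\pi(E')}
\end{align*}
can be evaluated exactly.

We say that $\pi$ is {\em noisier} than $P$ if $\pi=P*\nu$ for some probability distribution $\nu$ on $\mF_q^n$, where $*$ is convolution. The distributions noisier than $P$ form a convex set.

\begin{lemma}\label{lem:mono}
If $\pi$ is noisier than $P$, then $s(\pi)\le s(P)$ and $Z(\pi)\ge Z(P)$.
\end{lemma}
\pf A translation of $\mF_q^n$ permutes the rows and the cosets of $S$, and preserves inclusion. So it changes neither $s$ nor $Z$. The function $s$ is convex, the function $Z$ is concave, and $P*\nu$ is a convex combination of translates of $P$. \qed

By (\ref{eq:bhat}) the function
$$
M_\bc(\e)=\alpha^{-\wt(\bc)}\sqrt{P(\e)P(\e+\bc)}
$$
is a probability distribution.

\begin{lemma}\label{lem:mid}
For every $\bc$ the distribution $M_\bc$ is noisier than $P$.
\end{lemma}
\pf Both distributions are products, so it is enough to take $n=1$. If $c=0$ then $M_c=P$. Let $c\ne0$ and $\theta=p/(q-1)<1/q$. All values of $P$ are at least $\theta$, and $\alpha\le 1$. Hence all values of $M_c$ are at least $\theta$, and
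$$
\nu(e)={M_c(e)-\theta\over 1-q\theta}
$$
is a probability distribution. It satisfies $P*\nu=\theta+(1-q\theta)\nu=M_c$. \qed

We are ready for the main result.

\begin{theorem}\label{thm:main}
For any additive codes $S\subseteq C\subseteq\mF_q^n$ we have $Z(P)\le 1/\Phi(\alpha)$, and consequently
\begin{align}
F_e(p)&\ge\Phi(\alpha),\label{eq:main}\\
H(\e+S\mid\e+C)&\le-\log_2\Phi(\alpha).\label{eq:ent}
\end{align}
In particular, every $[[n,k]]$ stabilizer code satisfies
$$
F(Q)\ge {B^\perp(\alpha)\over B(\alpha)},\qquad
I_c(p)\ge k+\log_2{B^\perp(\alpha)\over B(\alpha)}.
$$
\end{theorem}
\pf Consider the mixture
$$
\pi={1\over B^\perp(\alpha)}\sum_{\bc\in S}\alpha^{\wt(\bc)}M_\bc .
$$
By Lemma \ref{lem:mid} it is noisier than $P$. For a set $X\subseteq\mF_q^n$ put $g(X)=\sum_{\e\in X}\sqrt{P(\e)}$. If $\e\in E$ and $\bc$ runs over $S$, then $\e+\bc$ runs over $E$. Therefore
$$
\pi(E)={1\over B^\perp(\alpha)}\sum_{\e\in E}\sum_{\bc\in S}\sqrt{P(\e)P(\e+\bc)}
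={g(E)^2\over B^\perp(\alpha)}.
$$
The same argument for $C$, together with (\ref{eq:bhat}), gives
$$
\sum_R g(R)^2=\sum_{\bc\in C}\sum_{\e}\sqrt{P(\e)P(\e+\bc)}=B(\alpha).
$$
Since $\sum_{E\subseteq R}g(E)=g(R)$, Lemma \ref{lem:mono} yields
\begin{equation}\label{eq:Z}
Z(P)\le Z(\pi)={\sum_Rg(R)^2\over B^\perp(\alpha)}={1\over\Phi(\alpha)}.
\end{equation}

Now fix a row $R$. Let $t_E=P(E)/P(R)$ for $E\subseteq R$, and $z_R=(\sum_E\sqrt{t_E})^2$. From
$$
1=\sum_Et_E\le\max_E\sqrt{t_E}\cdot\sum_E\sqrt{t_E}
$$
we get $\max_E t_E\ge1/z_R$. By concavity of the logarithm,
$$
-\sum_Et_E\log_2t_E=2\sum_Et_E\log_2t_E^{-1/2}\le\log_2z_R .
$$
We average these inequalities over $R$ with weights $P(R)$. Since $\sum_RP(R)z_R=Z(P)$, Jensen's inequality gives
$$
F_e(p)\ge {1\over Z(P)},\quad H(\e+S\mid\e+C)\le\log_2Z(P).
$$
It remains to use (\ref{eq:Z}) and (\ref{eq:Ic}). \qed

\noindent{\bf Remark} The R\'enyi-2 coherent information is often used as a computable substitute for $I_c$ \cite{fan}. It is the difference of the R\'enyi-2 entropies of the channel output without and with the reference system. At $p_2=3\sqrt r/(1+3\sqrt r)$ the depolarizing distribution is proportional to $\sqrt P$. The two output states then have eigenvalues proportional to $2^{-k}g(R)$, each repeated $2^k$ times, and to $g(E)$. So the R\'enyi-2 coherent information at $p_2$ equals $k+\log_2\Phi(\alpha(p))$. By Theorem \ref{thm:main} it is a lower bound on the true coherent information at $p$.

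The bound (\ref{eq:U}) improves on the plain union bound by treating heavy errors separately. This can be combined with division by the stabilizer enumerator. Let
$$
\tau_m(w)=M_{\bc_w}\{\e:\wt(\e)\le m,\ \wt(\e+\bc_w)\le m\}.
$$
This number does not depend on the code or on the choice of $\bc_w$.

\begin{theorem}\label{thm:trunc}
Let $0\le u,m\le n$ and $D=\sum_{w\le u}B_w^\perp\alpha^w$. Then
\begin{align}
1-F_e(p)\le{}&{1\over D}\sum_{w\le u}B_w^\perp\alpha^w(1-\tau_m(w))\nonumber\\
&+{1\over 2D}\sum_{w}(B_w-B_w^\perp)\alpha^w\tau_m(w).\label{eq:trunc}
\end{align}
\end{theorem}
\pf The distribution
$$
\pi(\e)={1\over D}\sum_{\bc\in S,\ \wt(\bc)\le u}\sqrt{P(\e)P(\e+\bc)}
$$
is a mixture of the $M_\bc$. Hence $1-F_e(p)\le1-s(\pi)$. Let $T$ be the set of vectors of weight at most $m$. Write $\pi=\pi'+\pi''$, where $\pi'$ consists of the terms with $\e\in T$ and $\e+\bc\in T$. The total mass of $\pi''$ is the first term of (\ref{eq:trunc}).

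Put $h(E)=g(E\cap T)$. Then $\pi'(E)\le h(E)^2/D$. In each row take a leading coset $E^*$ with the largest value of $h$. Within this row
$$
\sum_{E\ne E^*}h(E)^2\le\sum_{E\ne E^*}h(E)h(E^*)\le{1\over2}\sum_{E\ne E'}h(E)h(E'),
$$
where the last sum is over ordered pairs. Summing the right hand side over all rows we obtain
$$
{1\over2}\sum_{\bc\in C\setminus S}\ \sum_{\e:\ \e,\e+\bc\in T}\sqrt{P(\e)P(\e+\bc)}.
$$
The inner sum equals $\alpha^w\tau_m(w)$ with $w=\wt(\bc)$. So the mass of $\pi'$ outside the leading cosets is at most the second term of (\ref{eq:trunc}). \qed

For $u=m=n$ the theorem gives
$$
1-F_e(p)\le{B(\alpha)-B^\perp(\alpha)\over2B^\perp(\alpha)}.
$$
The other extreme $u=0$ is described by the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:compare}
For $u=0$ the right hand side of (\ref{eq:trunc}) is at most $(n+1)r^{-1/2}U_m$.
\end{lemma}

Thus every error exponent and achievable rate that follows from (\ref{eq:U}) also follows from Theorem \ref{thm:trunc}.

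\section{Bounds on Fidelity via the Erasure Channel}\label{sec:erasure}

For $A\subseteq\{1,\ldots,n\}$ let $C(A)$ and $S(A)$ be the subcodes of vectors with support in $A$. If $A$ is erased, the decoder knows $A$, and the error is uniform among the vectors with support in $A$. Given its row, the error is uniform on a coset of $C(A)$. So the best probability of success is
$$
\varphi(A)={|S(A)|\over|C(A)|}={1\over|(C(A)+S)/S|}.
$$
The second expression shows that $\varphi$ is nonincreasing in $A$. The fidelity in the erasure channel with erasure probability $\epsilon$ is
$$
F_{er}(\epsilon)=\sum_A\epsilon^{|A|}(1-\epsilon)^{n-|A|}\varphi(A).
$$

The next lemma is the version for codes of the Fortuin--Kasteleyn representation and of Fortuin's comparison inequalities, see \cite[Ch.~1 and~3]{grimmett}.

\begin{lemma}\label{lem:fk}
For $0<x<1$ the function
$$
\mu_x(A)={x^{|A|}(1-x)^{n-|A|}|C(A)|\over B(x)}
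$$
is a probability distribution, and
\begin{equation}\label{eq:fk}
\Phi(x)=\sum_A\mu_x(A)\varphi(A).
\end{equation}
Moreover,
\begin{equation}\label{eq:dom}
F_{er}\left({qx\over1+(q-1)x}\right)\le\Phi(x)\le F_{er}(x).
\end{equation}
\end{lemma}
\pf The sum of $x^{|A|}(1-x)^{n-|A|}$ over the sets $A$ containing the support of $\bc$ equals $x^{\wt(\bc)}$. Summing over $\bc\in C$ shows that $\mu_x$ has mass one. Summing over $\bc\in S$ gives (\ref{eq:fk}).

For $i\notin A'$ the ratio $\rho=|C(A'\cup\{i\})|/|C(A')|$ lies between $1$ and $q$. Under $\mu_x$, the conditional probability that $i\in A$ given $A\setminus\{i\}=A'$ is $x\rho/(x\rho+1-x)$. It lies in the interval
\begin{equation}\label{eq:cond}
\left[x,\ {qx\over1+(q-1)x}\right].
\end{equation}
By averaging, the same holds if we condition only on $A\cap\{1,\ldots,i-1\}$. Generate $A$ one coordinate at a time, comparing an independent uniform number with this conditional probability. Comparing the same numbers with the two ends of (\ref{eq:cond}) produces sets $A_-\subseteq A\subseteq A_+$, each with independent coordinates. Since $\varphi(A_+)\le\varphi(A)\le\varphi(A_-)$, we obtain (\ref{eq:dom}). \qed

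\begin{theorem}\label{thm:chain}
Let $\epsilon=q\alpha/(1+(q-1)\alpha)$, or equivalently
\begin{equation}\label{eq:peps}
p={q-1\over q}\cdot{(1-\sqrt{1-\epsilon})^2\over q-(q-1)\epsilon}.
\end{equation}
Then for any additive codes $S\subseteq C\subseteq\mF_q^n$
$$
F_{er}(\epsilon)\le\Phi(\alpha)\le F_e(p)\le F_{er}\left({qp\over q-1}\right)\le\Phi(r).
$$
\end{theorem}
\pf The first and last inequalities are the left part of (\ref{eq:dom}) with $x=\alpha$ and $x=r$. The second is Theorem \ref{thm:main}. The third is the standard fact that the symmetric channel is an erasure channel with hidden erasure locations. Indeed, $P$ is the average of the uniform distributions on vectors with support in $A$, where $A$ contains each coordinate independently with probability $qp/(q-1)$, and $s$ is convex.

To check (\ref{eq:peps}) we use (\ref{eq:squares}), which gives
\begin{align*}
1-\sqrt{1-\epsilon}&={qb\over a+(q-1)b},\\
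q-(q-1)\epsilon&={q\over(a+(q-1)b)^2}.
\end{align*}
So the right hand side of (\ref{eq:peps}) equals $(q-1)b^2=p$. \qed

For small $p$ we have $\alpha\sim2\sqrt r$. Hence the two enumerators determine the whole curve $F_e(p)$ up to a quadratic change of the noise level, uniformly over all codes.

\noindent{\bf Remark} We have $C(A)+C(A')\subseteq C(A\cup A')$ and $C(A)\cap C(A')=C(A\cap A')$. So $\mu_x$ satisfies the FKG lattice condition
\begin{equation}\label{eq:fkg}
\mu_x(A\cup A')\mu_x(A\cap A')\ge\mu_x(A)\mu_x(A').
\end{equation}
The derivative $\Phi'(x)$ is the covariance of $\varphi(A)$ and $|A|$ divided by $x(1-x)$. By the FKG inequality \cite[Ch.~2]{grimmett} it is not positive. In view of (\ref{eq:third}), for a stabilizer code with $k\ge1$ the bound (\ref{eq:main}) can exceed $1/2$ only if $\alpha<1/3$, that is, if
$$
p<{2-\sqrt3\over4}=0.0669\ldots
$$
Theorem \ref{thm:trunc} does not have this limitation.

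\section{Bounds on the Fidelity of CSS and Linear Stabilizer Codes}\label{sec:css}

\subsection{CSS Codes}
Write vectors of $\mF_4^n$ as $\ba+\omega\bb$ with $\ba,\bb\in\mF_2^n$. For a CSS code $C=C_X+\omega C_Z$ and $C^\perp=S_X+\omega S_Z$, where $S_X\subseteq C_X$ and $S_Z\subseteq C_Z$ are binary codes. Let $\Phi_X$ and $\Phi_Z$ be the ratios of enumerators of these two pairs.

\begin{corollary}\label{cor:css}
Let $t=2p/3$ and $\beta=2\sqrt{t(1-t)}$. In the depolarizing channel every CSS code satisfies
\begin{align*}
1-F_e(p)&\le(1-\Phi_X(\beta))+(1-\Phi_Z(\beta))\\
&\le2\left(1-F_{er}\left({2\beta\over1+\beta}\right)\right).
\end{align*}
\end{corollary}
\pf Each of the two binary parts of the error is distributed as in the binary symmetric channel with error probability $t$. We decode them separately and apply Theorem \ref{thm:main} with $q=2$. This gives the first inequality. The function $\varphi$ of the CSS code is the product of the functions $\varphi$ of the two binary pairs. So the erasure fidelity of each pair is at least that of the CSS code, and the second inequality follows from (\ref{eq:dom}) with $q=2$. \qed

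We return to the code of Example \ref{ex:toric}. We need the following fact about the random cluster model on $\mathbb Z^2$ with cluster weight $2$ \cite{bdc},\cite{drt}. If the edge parameter is less than $\sqrt2/(1+\sqrt2)$, then there is $c>0$ such that in a box of radius $m$ with wired boundary conditions the center is connected to the boundary with probability at most $e^{-cm}$.

\begin{theorem}\label{thm:toric}
Let
$$
t_0={1-\sqrt{2\sqrt2-2}\over2}=0.0449\ldots
$$
Under independent bit flips with fixed probability $t<t_0$, and under depolarizing noise with fixed $p<3t_0/2$, optimal decoding of the $L\times L$ toric code fails with probability $e^{-\Omega(L)}$.
\end{theorem}
\pf Each of the two binary pairs consists of the boundaries $S$ and the cycles $C$ of a square lattice on the torus. Let $\kappa(A)$ be the number of components of the spanning subgraph with edge set $A$. Then $|C(A)|=2^{|A|-L^2+\kappa(A)}$, and $\mu_\beta(A)$ is proportional to
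$$
(2\beta)^{|A|}(1-\beta)^{n-|A|}2^{\kappa(A)},\quad\beta=2\sqrt{t(1-t)}.
$$
This is the random cluster measure with cluster weight $2$ and edge parameter $2\beta/(1+\beta)$. The condition $t<t_0$ means $\beta<\sqrt2-1$, that is, $2\beta/(1+\beta)<\sqrt2/(1+\sqrt2)$.

If $\varphi(A)<1$ then $A$ contains a noncontractible circuit. So some vertex is connected to the boundary of the box of radius $m=\lfloor L/3\rfloor$ around it. Whatever the configuration outside this box, the measure inside it is stochastically dominated by the wired measure \cite[Ch.~4]{grimmett}. By (\ref{eq:fk}) we get $1-\Phi(\beta)\le L^2e^{-cm}$. Theorem \ref{thm:main} and Corollary \ref{cor:css} complete the proof. \qed

For comparison, counting self-avoiding walks gives the value $0.0373$ \cite{dklp}. The true bit flip threshold is estimated numerically as $0.109$.

\subsection{Linear Stabilizer Codes}
A stabilizer code is {\em linear} if $C$ is linear over $\mF_4$. We call it {\em transitive} if $C$ is invariant under a transitive group of coordinate permutations, as is the case for cyclic codes. In \cite{kudekar} erasure thresholds were located by combining symmetry with a sharp threshold theorem. Theorem \ref{thm:main} lets us use this idea in the depolarizing channel.

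We need the sharp threshold theorem of B.~Graham and G.~Grimmett \cite[Sec.~2]{gg}. Let $\mu_x(A)$ be proportional to $x^{|A|}(1-x)^{n-|A|}\mu(A)$, where $\mu$ is strictly positive and satisfies the FKG lattice condition. Suppose that $\mu$ and an increasing event $\cal A$ are invariant under a transitive group. Then, with $f(x)=\mu_x({\cal A})$, $\xi=\mu_x(1\in A)$, and an absolute constant $c_0>0$,
\begin{equation}\label{eq:gg}
f'(x)\ge c_0{\xi(1-\xi)\over x(1-x)}\min\{f(x),1-f(x)\}\ln n .
\end{equation}

\begin{theorem}\label{thm:linear}
There is an absolute constant $c>0$ such that for $p<(2-\sqrt3)/4$ every transitive linear $[[n,1]]$ code satisfies
$$
1-F_e(p)\le{1\over2}\,n^{-c(1/3-\alpha)}.
$$
\end{theorem}
\pf The space $C/S$ has dimension one over $\mF_4$, and $(C(A)+S)/S$ is a subspace of it. So $\varphi(A)$ is $1$ or $1/4$. Let $\cal A$ be the increasing event $\varphi(A)=1/4$. By (\ref{eq:fk}) we have $\Phi(x)=1-{3\over4}f(x)$, and (\ref{eq:third}) gives $f(1/3)=2/3$.

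By (\ref{eq:fkg}) the inequality (\ref{eq:gg}) applies. In particular $f$ is nondecreasing. For $x\le1/3$ we therefore have $f(x)\le2/3$ and $\min\{f,1-f\}\ge f/2$. From (\ref{eq:cond}) we have $\xi\ge x$ and $1-\xi\ge(1-x)/2$. Hence $(\ln f)'\ge(c_0/4)\ln n$ on $(0,1/3]$. Integrating from $\alpha$ to $1/3$ we get
$$
1-\Phi(\alpha)\le{3\over4}\cdot{2\over3}\,n^{-c_0(1/3-\alpha)/4},
$$
and Theorem \ref{thm:main} finishes the proof. \qed

\section{Thresholds}\label{sec:thr}

\subsection{Equivalence of Thresholds}
In this section $q=4$. For a sequence of stabilizer codes define
\begin{align*}
p_c&=\sup\{p\in(0,3/4):F_e(p)\to1\},\\
\epsilon_c&=\sup\{\epsilon\in(0,1):F_{er}(\epsilon)\to1\},\\
x_c&=\sup\{x\in(0,1):\Phi(x)\to1\},
\end{align*}
where the supremum of the empty set is $0$. These are the depolarizing, erasure, and postselected thresholds. The last one is measured in the variable $r$ and depends only on the enumerators.

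\begin{corollary}\label{cor:thr}
For every sequence of stabilizer codes
\begin{equation}\label{eq:thrx}
\alpha^{-1}(x_c)\le p_c\le{3x_c\over1+3x_c},
\end{equation}
\begin{equation}\label{eq:thre}
{3\epsilon_c^2\over64}\le{3(1-\sqrt{1-\epsilon_c})^2\over4(4-3\epsilon_c)}\le p_c\le{3\epsilon_c\over4}.
\end{equation}
For CSS codes $4-3\epsilon_c$ can be replaced by $2-\epsilon_c$. In particular, if one of $p_c,\epsilon_c,x_c$ is positive, then all three are.
\end{corollary}
\pf Take suprema in Theorem \ref{thm:chain} and use $1-\sqrt{1-\epsilon}\ge\epsilon/2$. For CSS codes use Corollary \ref{cor:css}, finding $t$ from (\ref{eq:peps}) with $q=2$. \qed

For instance, $\epsilon_c=1/2$ implies $p_c>0.0257$, and for CSS codes $p_c>0.0428$.

\subsection{Tightness}
By the Remark in Section \ref{sec:erasure}, codes with $k\ge1$ have $x_c\le1/3$. We show that the lower bound in (\ref{eq:thrx}) is attained at every interior point of this range. The following lemma is proved in the Appendix.

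\begin{lemma}\label{lem:plant}
For any $0<y<1/3$, $\eta>0$, and $d\ge1$ there is an $[[n,1]]$ stabilizer code that has a vector $\bc\in C\setminus C^\perp$ of weight $d$ and satisfies $B(x)\le1+x^d+\eta$ for $0\le x\le y$.
\end{lemma}

\begin{theorem}\label{thm:tight}
For every $0<y<1/3$ there is a sequence of stabilizer codes with $x_c=\epsilon_c=y$ and $p_c=\alpha^{-1}(y)$.
\end{theorem}
\pf Take the code of Lemma \ref{lem:plant} with $\eta=d^{-d}$, form the direct sum of $N=\lceil y^{-d}\rceil$ copies of it, and let $d\to\infty$. The functions $\Phi$, $F_e$, and $F_{er}$ are multiplicative under direct sums. For $x<y$
$$
\Phi(x)\ge(1+x^d+d^{-d})^{-N}\to1 .
$$
So $x_c\ge y$. By (\ref{eq:dom}) and (\ref{eq:thrx}) we have $\epsilon_c\ge x_c$ and $p_c\ge\alpha^{-1}(y)$. If $\epsilon>y$, then $F_{er}(\epsilon)\le(1-\epsilon^d/2)^N\to0$. Hence $x_c=\epsilon_c=y$.

Now let $\alpha(p)>y$. In one copy the errors $\e$ and $\e+\bc$ cannot both be corrected. So decoding of this copy fails with probability at least
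$$
{1\over2}\sum_\e\min\{P(\e),P(\e+\bc)\}={\alpha^d\over2}\sum_\e M_\bc(\e)\,r^{|\Delta(\e)|/2},
$$
where $\Delta(\e)=\wt(\e)-\wt(\e+\bc)$. Under $M_\bc$ the variable $\Delta$ is a sum of $d$ independent symmetric variables with values $0,\pm1$. Thus $\mE|\Delta|\le\sqrt d$. By Jensen's inequality the failure probability is at least $\alpha^dr^{\sqrt d/2}/2$. Since $N\alpha^dr^{\sqrt d/2}\to\infty$, the direct sum has $F_e(p)\to0$. \qed

As $\alpha^{-1}(y)\sim3y^2/4$ for $y\to0$, the quadratic order in (\ref{eq:thre}) cannot be improved either. We do not know whether $p_c\ge\alpha^{-1}(\epsilon_c)$ holds for all stabilizer codes. This would be the analogue for degenerate codes of the classical result \cite{sharp}.

\subsection{Minimum Weight Decoding}
A {\em minimum weight decoder} takes in each row a leading coset that contains a lightest vector of the row. Its relation to the optimal decoder is studied in \cite{iyer} and, for a fixed code and $p\to0$, in \cite{zhao}. The next theorem shows that for this decoder the condition $x_c\ge1/5$ does not guarantee reliable decoding at any positive noise level.

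\begin{theorem}\label{thm:mw}
For every $0<p\le0.04$ there is a sequence of $[[n,1]]$ CSS codes with $\epsilon_c\ge1/2$, $x_c\ge1/5$, and $F_e(p)\to1$, for which every minimum weight decoder fails in the depolarizing channel with error probability $p$ with probability at least $1/2-o(1)$.
\end{theorem}
\pf We use Shor's code with blocks of unequal lengths. Let $\lambda=1-4p/3$ and $m=\ell^2$, where $\ell\to\infty$. Take $2^\ell$ blocks of length $\ell$ and $\lfloor\lambda^{-m}\rfloor$ blocks of length $m$. Let $C$ consist of the vectors $\ba+\omega\bb$ such that $\ba$ is constant on each block and $\bb$ has the same parity on all blocks. Then $C^\perp$ consists of those vectors of $C$ for which $\ba$ is nonzero on an even number of blocks and all parities of $\bb$ are even.

The support of a vector of $C\setminus C^\perp$ either contains a block or meets all blocks. Since $\lambda>1/2$, for $\epsilon<1/2$ we get
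$$
1-F_{er}(\epsilon)\le(2\epsilon)^\ell+(\epsilon/\lambda)^m+e^{-(2-2\epsilon)^\ell}\to0 .
$$
Thus $\epsilon_c\ge1/2$. By (\ref{eq:dom}) we have $x_c\ge1/5$, and by Corollary \ref{cor:css} we have $F_e(p)\to1$, because $2\beta/(1+\beta)<1/2$ for $p\le0.04$.

Let $\e=\ba+\omega\bb$ be the error, and let $m_j$ be the length of block $j$. Put $v_j=0$ if $\ba$ is not constant on block $j$. Otherwise put $v_j=1$ or $v_j=-1$ according as $\bb$ has even or odd parity on this block.

The row of $\e$ is obtained by complementing $\ba$ on any set of blocks and replacing $\bb$ by any vector whose block parities are either all the same as those of $\bb$ or all opposite. We compute the least weight in these two halves of the row. If $\ba$ has weight $w_j\ne0,m_j$ on block $j$, this block contributes $\min\{w_j,m_j-w_j\}$ in both halves, since either parity can be produced inside the support of the first component. A block on which $\ba$ is constant contributes $0$ for even parity and $1$ for odd parity. So the least weight in the opposite half exceeds the least weight in the half containing $\e$ by exactly
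$$
V=\sum_jv_j .
$$
Vectors of $C^\perp$ preserve the parities. Therefore every minimum weight decoder fails when $V<0$.

The variables $v_j$ are independent and bounded by one, with
$$
\mE v_j=\lambda^{m_j},\qquad\mE v_j^2\ge(1-2p/3)^{m_j}.
$$
Hence $0\le\mE V\le2^\ell+1$, while
$$
{\rm Var}\,V\ge\lfloor\lambda^{-m}\rfloor\left((1-2p/3)^m-\lambda^{2m}\right)=e^{\Omega(\ell^2)}.
$$
By the central limit theorem $\Pr(V<0)\to1/2$. \qed

\section{Appendix}

\pf (Lemma \ref{lem:compare}) For $u=0$ we have $D=1$, and the first term of (\ref{eq:trunc}) is $\Pr(\wt(\e)>m)$. So it is enough to show, for $\bc=\bc_w$, that
\begin{equation}\label{eq:app}
\alpha^w\tau_m(w)\le{n+1\over\sqrt r}\Pr\big(\wt(\e+\bc)\le\wt(\e)\le m\big).
\end{equation}
Draw $\e$ from $M_\bc$. Let $I$ be the set of coordinates in which exactly one of $e_i$ and $e_i+c_i$ is zero. Condition on $I$ and on the values of $\e$ outside $I$. Then
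$$
\wt(\e)=w_0+j,\qquad\wt(\e+\bc)=w_0+|I|-j,
$$
where $w_0$ is fixed and $j$ is binomial with parameters $|I|$ and $1/2$. The value $j=\lceil|I|/2\rceil$ minimizes the larger of the two weights and has probability at least $1/(n+1)$. Hence $\tau_m(w)\le(n+1)M_\bc(X)$, where
$$
X=\{\e:\wt(\e)\le m,\ 0\le\wt(\e)-\wt(\e+\bc)\le1\}.
$$
For $\e\in X$ we have $P(\e+\bc)\le P(\e)/r$, and so $\alpha^wM_\bc(\e)\le P(\e)/\sqrt r$. Summing over $X$ gives (\ref{eq:app}). \qed

\pf (Lemma \ref{lem:plant}) Let $n\ge\max\{d,2\}$ and fix $\bc\in\mF_4^n$ of weight $d$. Choose a code uniformly among the $[[n,1]]$ stabilizer codes with $\bc\in C\setminus C^\perp$. This ensemble is nonempty and is invariant under the symplectic transformations that fix $\bc$. By Witt's theorem these transformations have two orbits on $\mF_4^n\setminus\{{\bf0},\bc\}$, namely the vectors orthogonal to $\bc$ and the remaining ones. Each orbit has at least $2^{2n-1}-2\ge2^{2n-2}$ elements, and $|C|=2^{n+1}$. So $\Pr(\bv\in C)\le2^{3-n}$ for every $\bv\ne{\bf0},\bc$. It follows that
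$$
\mE\left(B(y)-1-y^d\right)\le8\left({1+3y\over2}\right)^n ,
$$
which is less than $\eta$ for large $n$. Take a code with $B(y)-1-y^d\le\eta$. The polynomial $B(x)-1-x^d$ has nonnegative coefficients, so the same inequality holds for all $0\le x\le y$. \qed

\end{document}
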